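# Learning Mallows Models from Adaptively Collected Pairwise Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise comparisons are often collected by systems that choose each question in light of earlier answers. We give a polynomial-time approximation scheme for learning a Mallows model from the log of *any* such policy, at *any* dispersion. With $m$ alternatives, $N$ comparisons and any fixed $\varepsilon>0$, our algorithm forecasts the answers with total expected squared error $\varepsilon N+O_\varepsilon(m\log m)$, measured against exact inference with the true parameters. The order $m\log m$ is optimal. For mixtures with a fixed number of components, we obtain error $\varepsilon$ per comparison in polynomial time in two cases: when the dispersions are bounded away from one, and when a fixed policy asks each user $\Omega(m)$ questions on average. Our predictor is not itself a Mallows model, and this is necessary. Unless NP has randomized subexponential algorithms, no polynomial-time approximation scheme outputs one, even if each user answers a single non-adaptive question. Our main tool shows that, under every ignorable design, a Mallows model with dispersion $\phi$ near one is within $\tilde O(\sqrt{1-\phi})$ nats per observed alternative of a logistic random utility model.

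**Keywords:** preference learning, Mallows models, adaptive data collection, incomplete data, mixture models

## 1. Introduction

Recommender systems, surveys and annotation platforms accumulate large logs of pairwise comparisons. A population model is learned from such a log in order to predict what a user will say next, given what she has said so far. Lu and Boutilier (2014) proposed doing this with Mallows models and their mixtures, admitting *arbitrary* sets of comparisons as data. They developed a Monte Carlo EM heuristic and proved that the likelihood is #P-hard to evaluate. Neither result settles whether learning from such data is tractable.

The difficulty is that a log need not be a random sample of pairs. Suppose the reference ranking is $abc$, and the pair $\{a,c\}$ is put only to users who have answered $c\succ b$ and $b\succ a$. Every recorded answer on this pair then contradicts the reference ranking, so pairwise counts mislead however much data we have. The likelihood accounts correctly for such selection, but it must be maximized over $m!$ reference rankings.

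We show that the answer depends on what the learner must output. *Finding a Mallows model* that fits the data has no polynomial-time approximation scheme, unless NP has randomized subexponential algorithms. This holds even when the data come from a single Mallows model (Theorem 19). *Predicting nearly as well as the true model* does have such a scheme.

Our main result, Theorem 15, concerns $n$ users drawn from a Mallows model with unknown reference ranking and unknown dispersion. An unknown adaptive policy asks them $N$ pairwise questions in total. In time $\mathrm{poly}(n)\,m^{O(\varepsilon^{-4})}$, we estimate the true posterior probability of each answer before it is given, with total expected squared error
$$\varepsilon\,\mathbb E N+O(\varepsilon^{-5}m\log m).$$
The bound does not depend on how the comparisons are divided among users. It thus gives a general form of the tradeoff between users and questions that Lu and Boutilier observed experimentally.

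For mixtures with a fixed number of components we obtain two polynomial-time guarantees. Theorem 16 allows arbitrary dispersions, and gives error $O(\varepsilon)$ per comparison when a fixed policy asks each user $\Omega(m)$ questions on average. Theorem 17 allows arbitrary policies, provided the dispersions are bounded away from one.

The proofs rest on one principle: an ignorable design cannot find rare local patterns in a Mallows ranking much faster than by blind search. When the dispersion is near one, this lets us replace the Mallows model by independent logistic utilities, for which Bayesian learning and inference reduce to log-concave sampling. Otherwise, it lets us replace the model by many small Mallows models, which need not fit together into one ranking.

Section 2 gives background and related work. Section 3 proves the logistic approximation. Sections 4 and 5 treat single models and mixtures, Section 6 proves the hardness result, and Section 7 discusses what remains open.

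## 2. Preliminaries

We first describe the ranking models and the way data are collected. We then state two standard algorithmic tools and discuss earlier work.

### 2.1 Ordinal Preferences and Ranking Models

Let $A$ be a set of $m\ge2$ alternatives. A *ranking* is a bijection $r:A\to[m]$, with $a\succ_r b$ if $r(a)<r(b)$. Its restriction to $I\subseteq A$ is $r|_I$. A *preference* $v$ is a consistent set of comparisons. We write $\Omega(v)$ for the set of rankings that agree with $v$, and $S(v)$ for the set of alternatives appearing in $v$. For a distribution $Q$ over rankings, $Q(v)$ abbreviates $Q(\Omega(v))$.

The *Mallows model* with reference ranking $\sigma$ and dispersion $\phi\in(0,1]$ is
$$P(r)=\phi^{d(r,\sigma)}\Big/\prod_{k=1}^m(1+\phi+\dots+\phi^{k-1}),$$
where $d$ is the Kendall-tau distance. We set $\lambda=-\ln\phi$. An *interval* is a set of alternatives that are consecutive in $\sigma$. The *distance* of a pair $\{a,b\}$ is $|\sigma(a)-\sigma(b)|$. A pair or an answer is *inverted* if it is ordered against $\sigma$. The following is standard.

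**Proposition 1** *The restrictions of a Mallows ranking to disjoint intervals are independent Mallows rankings with dispersion $\phi$. For an interval $I$, the rankings $r|_I$ and $r|_{A\setminus I}$ are independent.*

**Proof** Permuting the members of an interval among the positions they occupy changes $d(r,\sigma)$ only through the pairs inside that interval. Condition on the set of positions occupied by each interval and on the positions of all other alternatives. The conditional law is the stated product, whatever the condition. ■

The *logistic model* $R_c$, for $c\in\mathbb R^A$, sorts the alternatives by increasing $c_a+Z_a$. Here the $Z_a$ are independent with distribution function $1/(1+e^{-z})$. The logistic log-density is concave and 1-Lipschitz. Hence $\ln R_c(v)$ is 1-Lipschitz in each $c_a$ with $a\in S(v)$, and does not depend on the other coordinates. Let
$$G(x)=\Pr(Z_a-Z_b>x)=\frac{(x-1)e^x+1}{(e^x-1)^2}.$$
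This function is strictly decreasing. It is convex on $[0,\infty)$, because $Z_a-Z_b$ has a symmetric log-concave density.

For $\phi<1$, Mallows (1957) showed that a pair at distance $d$ is inverted with probability
$$p_d=\frac{d\phi^d}{1-\phi^d}-\frac{(d+1)\phi^{d+1}}{1-\phi^{d+1}}=\frac1\lambda\int_{\lambda d}^{\lambda(d+1)}G(x)\,dx.$$
Convexity, monotonicity and a union bound give
$$G(\lambda(d+\tfrac12))\le p_d\le G(\lambda d)\le 2e^{-\lambda d/2}.\tag{1}$$

### 2.2 Designs and the Prediction Problem

**Definition 2 (Heitjan and Rubin 1991)** *An* ignorable design *is a function $w\ge0$ on preferences such that $\sum_v w(v)\mathbf 1[r\in\Omega(v)]=1$ for every $r$. An agent with ranking $r$ reveals $v$ with probability $w(v)\mathbf 1[r\in\Omega(v)]$.*

Examples include top-$t$ lists, choices from offered sets, and Lu and Boutilier's model in which each pair is revealed with probability $\alpha$.

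**Definition 3** *Under an* adaptive policy, *$n$ agents with independent rankings arrive in turn. Each is asked a sequence of distinct pairs, called her* session. *The next pair, and the decision to end a session, may depend on all earlier answers and forecasts, on the true parameters, and on independent randomness.*

Fix the earlier sessions and all auxiliary randomness. A session is then a decision tree whose leaves are sets $\Omega(v)$. It is therefore an ignorable design.

Number all the questions $t=1,\dots,N$. Question $t$ concerns $(a_t,b_t)$, and its answer is $y_t=\mathbf 1[a_t\succ b_t]$. Let $\theta_t$ be the probability of $a_t\succ b_t$ under the true model, given the current agent's previous answers. This is also the conditional mean of $y_t$ given everything observed so far. A learner outputs a forecast $\hat\theta_t\in[0,1]$ before seeing $y_t$, and its *error* is
$$\mathrm{Err}(\hat\theta)=\mathbb E\sum_{t=1}^N(\hat\theta_t-\theta_t)^2 .$$
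The conditional mean of the squared loss $(x-y_t)^2$ is $(x-\theta_t)^2+\theta_t(1-\theta_t)$. So differences in expected squared loss equal differences in error.

Small error also gives nearly optimal log-likelihood. Since $\mathrm{KL}(\theta\|x)\le(\theta-x)^2/(x(1-x))$, clipping forecasts to $[\sqrt\varepsilon,1-\sqrt\varepsilon]$ turns error $\varepsilon\le1/4$ per comparison into excess log-loss $O(\sqrt\varepsilon)$ per comparison.

### 2.3 Algorithmic Tools

**Theorem 4 (see Cesa-Bianchi and Lugosi 2006, Chapter 3)** *Given $H$ experts with forecasts in $[0,1]$, average them with weights proportional to $\exp(-\frac12\cdot\text{past squared loss})$. On every sequence of binary outcomes, the total squared loss exceeds that of any expert by at most $2\ln H$.*

We call this procedure *aggregation*.

**Theorem 5 (Applegate and Kannan 1991; Lovász and Vempala 2007)** *Suppose an explicitly given polytope contains a known ball of radius $1/\varrho$ and has diameter at most $\varrho$. Let $f$ be convex, $\varrho$-Lipschitz and efficiently computable. The density proportional to $e^{-f}$ on the polytope can be sampled to total variation $\delta$ in time polynomial in the input size, $\varrho$ and $1/\delta$.*

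### 2.4 Related Work

Mallows mixtures with a fixed number of components can be learned in polynomial time from *complete* rankings (Awasthi et al., 2014; Liu and Moitra, 2018; Mao and Wu, 2022). For incomplete data, Busa-Fekete et al. (2014) let the learner choose the comparisons. Fotakis et al. (2021b) study Mallows noise applied to selected subsets, and Ahmadi Fahandar et al. (2017) study consistency when missingness depends on ranks. These works aim to recover the parameters. Under an arbitrary policy the parameters need not be identifiable, so we ask for prediction. Kenig et al. (2018) and Ping et al. (2020) study inference from partial orders when the parameters are known.

Closest in spirit is the work of Fotakis et al. (2021a), who learn a Gaussian mean from convex coarse observations by exploiting a concave log-likelihood. The Mallows model has a discrete parameter and no such concavity. Indeed, for $m\ge4$ and $\phi<1$ it is not the ranking of any independent random variables (Turvey, 2026). The logistic shape appears in its scaling limit (Starr, 2009). We need a relative entropy bound that survives adaptive observation and charges only for the alternatives observed.

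We borrow several general techniques: improper Bayesian prediction by log-concave sampling (Foster et al., 2018), shifted blocks (Hochbaum and Maass, 1985), enumeration of subsamples for mixtures (Ashtiani et al., 2018), and prediction from short windows (Sharan et al., 2018). Our reduction follows the pattern of the scheduling reduction of Lenstra and Rinnooy Kan (1978). It starts from the PCP of Khot (2006), which Ambühl et al. (2007) applied to other ordering problems.

## 3. A Logistic Approximation of the Mallows Model

We compare $P$ with $R_{\lambda\sigma}$, the logistic model with $c_a=\lambda\sigma(a)$. We first limit what a design can select. We then bound the log-likelihood ratio by a sum over the observed alternatives, and show that each term is rarely large.

### 3.1 Designs and Rare Events

**Lemma 6** *Let $v$ be revealed from a Mallows ranking $r$ by an ignorable design. For each interval $I$ of size $k$, let $E_I$ be an event determined by $r|_I$, with probability at most $\delta$. The expected number of these intervals that meet $S(v)$ and for which $E_I$ occurs is at most $\delta k\,\mathbb E|S(v)|$.*

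**Proof** If $S(v)\cap I=\emptyset$, then $\Omega(v)$ is determined by $r|_{A\setminus I}$. By Proposition 1,
$$\Pr(E_I,\ S(v)\cap I=\emptyset)=\sum_{v:S(v)\cap I=\emptyset}w(v)P(v)P(E_I)=P(E_I)\Pr(S(v)\cap I=\emptyset).$$
So $E_I$ is independent of the event that $I$ meets $S(v)$. At most $k|S(v)|$ intervals of size $k$ meet $S(v)$. ■

### 3.2 A Continuous Insertion Process

Fix $0<\lambda\le1/2$. Add $L$ dummy alternatives at each end of $\sigma$, put $M=m+2L$, and name the alternatives $1,\dots,M$ in reference order. For preferences over the original alternatives, this changes neither $P(v)$ nor $R_{\lambda\sigma}(v)$. We will let $L\to\infty$.

We use a continuous analogue of repeated insertion (Doignon et al., 2004). Draw positive times $u_M,u_{M-1},\dots,u_1$ in turn, giving $u_i$ the hazard rate and conditional density
$$h_i(t)=\phi^{\,i-1+|\{j>i:\,u_j<t\}|},\qquad f_i=h_i(u_i)\exp\Big(-\int_0^{u_i}h_i(t)\,dt\Big).$$
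Let $r$ sort the alternatives by increasing time. Let $\tau_1<\dots<\tau_M$ be the sorted times, with $\tau_0=0$.

**Lemma 7** *The ranking $r$ is Mallows. The gaps $\tau_{k+1}-\tau_k$ are independent of $r$ and of each other, and are exponential with rates $\rho_k=\phi^k(1-\phi^{M-k})/(1-\phi)$.*

**Proof** Let $U_{ik}=|\{j<i:r(j)>k\}|$. If $r(i)>k$ and $\tau_k<t\le\tau_{k+1}$, then
$$h_i(t)=\phi^{k+U_{ik}}.\tag{2}$$
Over these $i$, the number $U_{ik}$ takes each value in $\{0,\dots,M-k-1\}$ once, so their hazards sum to $\rho_k$. The joint density is therefore
$$\prod_i f_i=\phi^{\binom M2+d(r,\sigma)}\exp\Big(-\sum_{k=0}^{M-1}\rho_k(\tau_{k+1}-\tau_k)\Big),$$
which factors as claimed. ■

We compare $f_i$ with $\bar f_i=\phi^{i-1}/(1+\phi^{i-1}u_i)^2$. This is the density of $\exp(\lambda(i-1)+Z_i)$, so independent times with these densities generate $R_{\lambda\sigma}$.

For $a\ge1$, let $\mu_i(a)$ be the number of alternatives in $\{1,\dots,i\}$ ranked below the $a$-th best member of $\{i+1,\dots,M\}$. Set $\mu_i(a)=0$ if $a>M-i$. Define
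$$\Delta_i=\sup_{a\ge1}\big|\phi^a+\phi^{\mu_i(a)}-1\big|\le1,\qquad J_i=|\{j>i:j\succ_r i\}|.$$

**Lemma 8** *With $\zeta_i=\phi^i-2\ln(1-\phi^{M-r(i)+1})$, we have*
$$\mathbb E\big[\ln(f_i/\bar f_i)\mid r\big]\le(1+\lambda J_i)(\Delta_i+\lambda)+\zeta_i.$$

**Proof** Drop the subscript from $J_i,\mu_i,\Delta_i$. Let $U=|\{j<i:i\succ_r j\}|$, so that $r(i)=i+J-U$. By definition,
$$\ln(f_i/\bar f_i)=-\lambda J-\int_0^{u_i}h_i+2\ln(1+\phi^{i-1}u_i).$$
Lemma 7 gives $\mathbb E[u_i\mid r]\le\phi^{1-r(i)}/(1-\phi^{M-r(i)+1})$. By Jensen's inequality, the last term has conditional mean at most
$$2\lambda J+2\ln(\phi^J+\phi^U)-2\ln(1-\phi^{M-r(i)+1}).$$

By Equation 2, each gap $k<r(i)$ contributes at least $(1-\phi)\phi^{U_{ik}}$ to the conditional mean of the integral. Consider the alternative of rank $k+1$. When it belongs to $\{1,\dots,i\}$, the number $U_{ik}$ runs once through $i-1,\dots,U$. When it is the $a$-th best of the others, we have $a\le J$ and $U_{ik}\le\mu(a)$. So the mean of the integral is at least $\phi^U-\phi^i+(1-\phi)\sum_{a\le J}\phi^{\mu(a)}$. It remains to bound
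$$\lambda J+\big[2\ln(\phi^J+\phi^U)-\phi^U\big]-(1-\phi)\sum_{a=1}^J\phi^{\mu(a)}.\tag{3}$$

Since $U\ge\mu(J+1)$, we have $\phi^U\le1-\phi^{J+1}+\Delta$. Using $\ln x\le x-1$, the bracket is at most
$$2\phi^J+\phi^U-2\le\phi^J-1+\lambda+\Delta.$$
Also $\phi^{\mu(a)}\ge1-\phi^a-\Delta$ and $\lambda-\lambda^2\le1-\phi\le\lambda$, so
$$(1-\phi)\sum_{a=1}^J\phi^{\mu(a)}\ge\lambda J-\lambda J(\lambda+\Delta)-(1-\phi^J).$$
Substituting both bounds into Equation 3 gives $(1+\lambda J)(\Delta+\lambda)$. ■

### 3.3 The Approximation Bound

Put $\Lambda=\ln(1/\lambda)$, $\ell=\lceil20\Lambda/\lambda\rceil$ and $s=\lceil2\sqrt{\Lambda/\lambda}\rceil$, and assume $L\ge\ell$. For an original alternative $i$, let $I_i=\{i-\ell+1,\dots,i+\ell\}$. Define $\mu_i'$ and $\Delta_i'$ in the same way as $\mu_i$ and $\Delta_i$, but from $r|_{I_i}$.

**Lemma 9** $\Pr(\Delta_i'>2s\lambda)\le4\ell\lambda^4$.

**Proof** The sequence $\mu_i'$ encodes how the two halves of $I_i$ interleave, and its sum counts the inversions between them. It is thus an integer partition in an $\ell\times\ell$ box, with probability proportional to $\phi^{\sum_a\mu_i'(a)}$.

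First drop the box constraint and call the partition $\mu$. The differences $\mu(b)-\mu(b+1)$ are then independent geometric variables with ratios $\phi^b$ (compare Fristedt, 1993). Let $Y=\phi^{\mu(a)}$ and $y=1-\phi^a$. The products of their generating functions telescope:
$$\mathbb EY^s=\prod_{b=a}^{a+s-1}(1-\phi^b)\le(y+s\lambda)^s,\qquad
\mathbb EY^{-s}=\prod_{b=a-s}^{a-1}\frac1{1-\phi^b}\le(y-s\lambda)^{-s}.$$
The second formula is valid when $y>s\lambda$, which forces $a>s$.

The event $Y>y+2s\lambda$ is possible only if $y+2s\lambda<1$. Markov's inequality then bounds its probability by $\big(\frac{y+s\lambda}{y+2s\lambda}\big)^s\le e^{-s^2\lambda}$. The event $Y<y-2s\lambda$ is possible only if $y>2s\lambda$, and then has probability at most $\big(\frac{y-2s\lambda}{y-s\lambda}\big)^s\le e^{-s^2\lambda}$. Since $e^{-s^2\lambda}\le\lambda^4$, a union bound over $a\le\ell$ gives $2\ell\lambda^4$.

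The law of $\mu$ is invariant under conjugation. So $\mu$ leaves the box with probability at most $2\sum_{b>\ell}\phi^b\le2\lambda^{19}\le1/2$, and conditioning on the box at most doubles our bound. Inside the box, the terms with $a>\ell$ equal $\phi^a\le2s\lambda$. ■

**Theorem 10** *For $0\le\lambda\le1/2$, every $m$ and every ignorable design,*
$$\mathbb E\ln\frac{P(v)}{R_{\lambda\sigma}(v)}\le\kappa(\lambda)\,\mathbb E|S(v)|,\qquad\kappa(\lambda)=C\sqrt\lambda\,\ln^{3/2}(1/\lambda),$$
*where $C$ is an absolute constant and $\kappa(0)=0$.*

**Proof** For $\lambda=0$ both models are uniform, so let $\lambda>0$. Fix $v$ and write $S=S(v)$. Modify the insertion process by using $\bar f_i$ in place of $f_i$ for each $i\in S$. The times in $S$ become independent, so
$$R_{\lambda\sigma}(v)=\mathbb E\Big[\mathbf 1[r\in\Omega(v)]\prod_{i\in S}\bar f_i/f_i\Big].$$
Apply Jensen's inequality conditionally on $\Omega(v)$, multiply by $w(v)P(v)$, and sum over $v$. The design sees the times only through $r$, so Lemma 8 yields
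$$\mathbb E\ln\frac{P(v)}{R_{\lambda\sigma}(v)}\le\mathbb E\sum_{i\in S(v)}\big[(1+\lambda J_i)(\Delta_i+\lambda)+\zeta_i\big].\tag{4}$$

Let $X_i$ count the inverted pairs $\{j,k\}$ with $j\le i<k$ and $k-j>\ell$. Then $J_i\le\ell+X_i$. If $X_i=0$, every inversion across the cut after $i$ lies within $I_i$, so $\Delta_i=\Delta_i'$. Treating $X_i=0$ and $X_i\ge1$ separately gives
$$(1+\lambda J_i)(\Delta_i+\lambda)\le(2+\lambda\ell)\big(2s\lambda+\lambda+\mathbf 1[\Delta_i'>2s\lambda]+2X_i\big).$$

By Lemmas 6 and 9, the indicators have expected sum over $S(v)$ at most $8\ell^2\lambda^4\,\mathbb E|S(v)|$. A pair at distance $d$ contributes to at most $d$ of the $X_i$ with $i\in S(v)$, and does so only if the interval it spans meets $S(v)$. By Lemma 6 and Equation 1,
$$\mathbb E\sum_{i\in S(v)}X_i\le\mathbb E|S(v)|\sum_{d>\ell}2d(d+1)e^{-\lambda d/2}=O(\lambda^2)\,\mathbb E|S(v)|.$$
We have $2+\lambda\ell=O(\Lambda)$ and $s\lambda=O(\sqrt{\lambda\Lambda})$. So the first part of Equation 4 obeys the claimed bound, uniformly in $L$.

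Finally, let $i$ be an original alternative. Then $i>L$ and $M-r(i)\ge L-J_i$. Both $\zeta_i$ and $\mathbb EJ_i\le\sum_dp_d$ are bounded independently of $L$. Hence $\mathbb E\zeta_i\to0$ as $L\to\infty$. ■

## 4. Learning a Mallows Model

We build one predictor for dispersions near one and a family of predictors for the remaining dispersions. Aggregation combines them, so the dispersion need not be known.

### 4.1 Dispersion Near One

Give $c$ the uniform prior on $[0,m+1]^A$, and treat the agents as independent draws from $R_c$. Let $Q_j$ be the resulting predictive distribution for the ranking of agent $j$, given $v_1,\dots,v_{j-1}$.

**Proposition 11** *Let $v_1,\dots,v_n$ be any preferences, and let $W=1+\sum_j|S(v_j)|$. For every $c\in[0,m]^A$,*
$$\sum_j\ln\frac{R_c(v_j)}{Q_j(v_j)}\le m\ln((m+1)W)+1.$$
*For every preference $v$, the distribution $Q_j(\cdot\mid v)$ can be sampled to total variation $\delta$ in time $\mathrm{poly}(m,j,1/\delta)$.*

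**Proof** The product $\prod_jQ_j(v_j)$ is the prior mean of the likelihood. The cube $c+[0,1/W]^A$ has prior mass $((m+1)W)^{-m}$. On it, the log-likelihood is within 1 of its value at $c$. This proves the inequality.

The joint posterior of $c$ and the utilities of agents $1,\dots,j$ is log-concave, with a Lipschitz log-density. It is supported on the polyhedron cut out by the comparisons and the prior. This polyhedron contains a ball of radius $1/4$: put $c$ at the center of its cube, and set each agent's utilities to the ranks in a linear extension. That ball has prior mass $e^{-\mathrm{poly}(m,j)}$. Since logistic tails are exponential, truncating the utilities at a polynomial radius changes the posterior by at most $\delta/2$. Now apply Theorem 5. ■

The predictor LOGISTIC estimates the probability of the next answer under $Q_j$, given the current agent's previous answers. At its $t$-th question it draws enough samples to make the mean squared sampling error at most $1/t^2$. Its running time is $\mathrm{poly}(m,n)$, with an absolute exponent.

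**Theorem 12** *Let $\lambda\le1/2$. Suppose each agent is observed through an ignorable design, which may depend on earlier agents. Then*
$$\mathbb E\sum_j\ln\frac{P(v_j)}{Q_j(v_j)}\le\kappa(\lambda)\,\mathbb E\sum_j|S(v_j)|+m\,\mathbb E\ln((m+1)W)+1.$$
*Under any adaptive policy, LOGISTIC has error $O\big(\kappa(\lambda)\mathbb EN+m\,\mathbb E\ln(m(N+1))\big)$.*

**Proof** Apply Theorem 10 to each agent, conditionally on the past, and add Proposition 11 with $c=\lambda\sigma$. Under an adaptive policy, the chain rule identifies the left side as the expected sum of the KL-divergences from $\theta_t$ to the exact Bayesian forecasts. The second claim follows from Pinsker's inequality, the bound $\sum_j|S(v_j)|\le2N$, and the summable sampling errors. ■

### 4.2 Dispersion Bounded Away from One

Fix $0<\varepsilon\le e^{-2}$ and suppose $\lambda\ge\lambda_0>0$. Let $D$ be the least positive integer with
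$$\sum_{d>D}4d(d+1)e^{-\lambda_0d/2}\le\varepsilon^2,$$
and let $B=\lceil D\ln(1/\varepsilon)/\varepsilon\rceil$. Call a pair *far* if its distance exceeds $D$, and *near* otherwise.

Let $F$ be the sum of the distances of all inverted answers on far pairs. No agent is asked a pair twice. So Lemma 6 and Equation 1, applied to each session, give
$$\mathbb EF\le\varepsilon^2\,\mathbb EN.\tag{5}$$

A *local model* is a Mallows model on at most $B$ of the alternatives, whose dispersion is a positive multiple of $1/\lceil B^2/\varepsilon\rceil$. There are $m^{O(B)}$ local models. Each forecasts a pair of its own alternatives by exact conditioning on the current agent's answers among those alternatives. Enumeration does this in time $m^{O(B)}$.

For the analysis, cut $\sigma$ after every position in one residue class modulo $B$. Give each resulting block the local model with reference order $\sigma$ and with $\phi$ rounded up to the grid. The *block forecast* $\theta_t^\circ$ uses this model when $a_t$ and $b_t$ share a block. Otherwise the question is *crossing*, and $\theta_t^\circ=\mathbf 1[a_t\succ_\sigma b_t]$.

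**Lemma 13** *Under any adaptive policy, there is a residue class for which $\mathrm{Err}(\theta^\circ)=O(\varepsilon)\mathbb EN$ and the expected number of near crossing questions is at most $\varepsilon\,\mathbb EN/\ln(1/\varepsilon)$.*

**Proof** A near pair is separated by at most $D$ of the $B$ residue classes. Averaging gives a class that satisfies the second claim.

Let $e_t$ be the conditional probability that answer $t$ is inverted. By Equation 5,
$$\mathbb E\sum_{t\text{ crossing}}e_t\le\frac{2\varepsilon}{\ln(1/\varepsilon)}\,\mathbb EN.$$
This bounds the error on crossing questions, where $(\theta_t^\circ-\theta_t)^2=e_t^2$. The binary entropy satisfies $\mathcal H(x)\le2\varepsilon+x\ln(1/\varepsilon)$, so we also have
$$\mathbb E\sum_{t\text{ crossing}}\mathcal H(\theta_t)\le4\varepsilon\,\mathbb EN.\tag{6}$$

Consider one agent, with current preference $v$. Let $v_I$ consist of her answers inside block $I$, and let $P_I$ be the local model of that block. Define
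$$\Phi(v)=\ln P(v)-\sum_I\ln P_I(v_I).$$
Proposition 1 gives $P(v)\le\prod_IP(v_I)$. The normalizing constant of a block has at most $B$ factors, each with logarithmic derivative at most $B$. Rounding $\phi$ upward therefore gives $P(v_I)\le e^{\varepsilon}P_I(v_I)$. Blocks with $v_I=\emptyset$ contribute nothing, so $\Phi(v)\le\varepsilon|v|$.

Initially $\Phi=0$. A crossing question changes $\Phi$ by $-\mathcal H(\theta_t)$ in conditional expectation. Any other question changes it by $\mathrm{KL}(\theta_t\|\theta_t^\circ)\ge2(\theta_t-\theta_t^\circ)^2$. Summing over agents and using Equation 6, the error on non-crossing questions is at most $\frac52\varepsilon\,\mathbb EN$. ■

We still need to orient far pairs without knowing $\sigma$. The predictor ORDER does this as follows.

- If the pair has been asked before, it repeats the most recent answer on that pair.
- Otherwise, it uses a separate copy of LOGISTIC. This copy receives only first occurrences of pairs, and treats each one as a new agent.

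Using only first occurrences limits the influence of the noisy near pairs.

**Lemma 14** *The forecasts $o_t$ of ORDER satisfy*
$$\mathbb E\sum_{t\text{ far}}\big(o_t-\mathbf 1[a_t\succ_\sigma b_t]\big)^2=O(\varepsilon^2\,\mathbb EN+mD^2+m\log m).$$

**Proof** An inverted answer is repeated at most once, so repeated far pairs contribute at most $F$.

On first occurrences, compare with the logistic model $c=\sigma$. Its log-loss on a non-inverted answer at distance $d$ is at most $2G(d)$. These losses sum to $O(m)$ over all pairs. Its log-loss on an inverted answer is at most $d+\ln2\le2d$, by the Lipschitz property. These losses sum to at most $2mD^2+2F$.

By Proposition 11, the exact Bayesian forecasts have total log-loss $O(F+mD^2+m\log m)$. Squared loss is at most log-loss, and the sampling errors are summable. On far pairs, $y_t$ differs from $\mathbf 1[a_t\succ_\sigma b_t]$ at most $F$ times. Equation 5 completes the proof. ■

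### 4.3 The Complete Algorithm

Algorithm 1 lets every alternative select its own local model. The selections are never required to agree, which is how it avoids the hardness result of Section 6.

---
**Algorithm 1** Prediction from an adaptive log

**Input:** accuracy $\varepsilon$

1. Set $\lambda_0=\varepsilon^2/\ln^3(1/\varepsilon)$, and compute $D$ and $B$.
2. Create one expert for each local model. It uses that model if the model contains both queried alternatives, and uses ORDER otherwise.
3. Add LOGISTIC as a further expert.
4. For each $a\in A$, start a separate aggregation of these experts.
5. On question $(a_t,b_t)$, output the forecast of the aggregation for $a_t$. Then update that aggregation and all experts with $y_t$.
---

**Theorem 15** *For every $\varepsilon\in(0,1)$ there is a learner such that, for every Mallows model and every adaptive policy,*
$$\mathrm{Err}(\hat\theta)\le\varepsilon\,\mathbb EN+O(\varepsilon^{-5}m\log m).$$
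*It needs no knowledge of $\sigma$, $\phi$, $n$ or the policy. It processes $n$ agents in time $\mathrm{poly}(n)\,m^{O(\varepsilon^{-4})}$.*

**Proof** By rescaling, it suffices to take $\varepsilon\le e^{-2}$ and obtain $O(\varepsilon)\mathbb EN$ as the first term. In Algorithm 1 we have $D=O(\varepsilon^{-2}\ln^4(1/\varepsilon))$. Hence $B=O(\varepsilon^{-4})$ and $D^2=O(\varepsilon^{-5})$, which gives the running time.

Assign any one expert to each alternative. By Theorem 4, the error of the algorithm exceeds the error of this assignment by $O(mB\log m)$.

If $\lambda\le\lambda_0$, assign LOGISTIC to every alternative. Here $\kappa(\lambda)=O(\varepsilon)$. Theorem 12 gives the result, because $m\ln(N+1)\le\varepsilon(N+1)+m\ln(m/\varepsilon)$.

If $\lambda>\lambda_0$, assign to each alternative the local model of its block in Lemma 13. The resulting forecast equals $\theta_t^\circ$ except on crossing questions. Near crossing questions cost at most 1 each, and Lemma 13 bounds their number. On far crossing questions, Lemma 14 bounds the squared difference from $\theta_t^\circ$. The total error is $O(\varepsilon\,\mathbb EN+mD^2+m\log m)$. ■

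The order $m\log m$ cannot be improved uniformly in $\phi$. Draw $\sigma$ uniformly at random and let $\phi\to0$. Let the policy sort by binary insertion, using a new agent for each question. It asks $\Theta(m\log m)$ questions. In the limit each $\theta_t$ is 0 or 1, and each value has conditional probability at least $1/3$ given the log. Every learner therefore incurs error at least $2/9$ per question.

## 5. Learning Mallows Mixtures

Now each agent independently has type $k\in[K]$ with probability $\pi_k$, and draws her ranking from a Mallows model $(\sigma^{(k)},\phi_k)$. Neither the policy nor the learner sees the types. The learner knows only $K$.

Let $\theta_t^*$ be the posterior probability under the agent's own component. The mixture posterior $\theta_t$ is the conditional mean of $\theta_t^*$. So on any set of questions selected from the observed past, the error against $\theta_t$ is at most the error against $\theta_t^*$.

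**Theorem 16** *Let the dispersions be arbitrary. Suppose one fixed adaptive policy, which ignores the forecasts, is run independently on every agent and asks $\bar T$ questions on average. From $O(\varepsilon^{-6}K\log m)$ sessions, a new session can be forecast in time $m^{O(\varepsilon^{-6}\log(2K))}$ with expected error*
$$\varepsilon(\bar T+m)+O(\varepsilon^{-6}\log(2K)\log m).$$

**Proof** Let $\Gamma$ be the additive term in Theorem 15, and put $n_0=\lceil\Gamma/(\varepsilon m)\rceil$. Collect $n=Kn_0$ sessions. For each subset of fewer than $n_0$ sessions, train a copy of the learner of Theorem 15 on that subset. Aggregate these copies during the new session. There are at most $(eK)^{n_0}$ copies, which accounts for the running time and, by Theorem 4, for the last term.

Let $T_k$ be the mean session length for type $k$. Let $e_k(i)$ be the expected error against $\theta^*$ on a type-$k$ session, after training on $i$ such sessions. Theorem 15 gives $\sum_{i<j}e_k(i)\le\varepsilon jT_k+\Gamma$ for every $j$.

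Condition on all the types. Suppose the new agent has type $k$, and $j$ training agents share it. For some $i<\min(j+1,n_0)$, the copy trained on the first $i$ of them has error
$$e_k(i)\le\varepsilon T_k+\varepsilon m+\frac\Gamma{j+1}.$$
Since $j$ is binomial, $\mathbb E[1/(j+1)]\le1/((n+1)\pi_k)$. Averaging over $k$ gives at most $\varepsilon\bar T+\varepsilon m+K\Gamma/(n+1)\le\varepsilon\bar T+2\varepsilon m$. Now rescale $\varepsilon$. ■

For fixed $K$ and $\varepsilon$, large $m$, and $\bar T=\Omega(m)$, this is error $O(\varepsilon)$ per comparison. In Lu and Boutilier's model, that condition reads $\alpha=\Omega(1/m)$. The next result allows sessions of any length.

**Theorem 17** *Fix $K$, $\varepsilon>0$ and $\phi_0<1$. There are a constant $C'$ and a learner, running in time $\mathrm{poly}(n)\,m^{C'}$, with the following property. For every $K$-component mixture with all $\phi_k\le\phi_0$, and every adaptive policy, its error is at most $\varepsilon\,\mathbb EN+m^{C'}$.*

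**Proof** Again it suffices to obtain $O(\varepsilon)$ for small $\varepsilon$. Use the parameters of Section 4.2 with $\lambda_0=-\ln\phi_0$. Divide each session into consecutive windows of $\omega=\lceil\ln(2K)/\varepsilon\rceil$ questions, the last possibly shorter.

In a first window, $\theta_t$ is determined by the question and the agent's earlier answers. There are $m^{O(\omega)}$ such situations. For each one, aggregate the constant forecasts on a grid of spacing $\varepsilon$. The total error on first windows is at most $\varepsilon^2\mathbb EN+m^{O(\omega)}$.

For later windows, a *rule* for a question is either a local model containing its pair, or one of the constants 0 and 1. The *context* is the sequence of questions in the current window, up to and including the present one. We run a separate aggregation for each context.

An expert for a context assigns a rule to each combination of a label $k\in[K]$ and a question in that context. This gives $K$ forecast sequences for the window so far, and the expert outputs their aggregate. There are $m^{O(\omega)}$ contexts, each with $m^{O(BK\omega)}$ experts. So the running time and the total cost from Theorem 4 are polynomial in $m$.

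Apply Lemma 13 to the agents of each type $k$, obtaining a block forecast for that type. In every context, consider the expert that gives label $k$ the rules of this block forecast. Along a window, these experts reproduce a single aggregation of the $K$ block forecasts. Their loss thus exceeds that of the agent's own block forecast by at most $2\ln K$ per window. Each later window follows a full window, so these costs total at most $2\varepsilon N$. By Lemma 13, the block forecasts have error $O(\varepsilon)\mathbb EN$ against $\theta^*$. ■

## 6. Intractability of Proper Learning

A *proper* learner outputs a Mallows model. We show that no proper learner achieves the accuracy of Theorem 15 in polynomial time for every $\varepsilon$, under a standard complexity assumption. We use the quasi-random PCP in the following form. Its completeness is $(1-O(1/g))2^{1-g}$ for a large constant $g$, which we weaken slightly.

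**Theorem 18 (Khot 2006)** *For every $\delta>0$ there are an integer $g$ and a randomized reduction running in time $2^{O(z^\delta)}$. It maps a SAT formula of size $z$ to a set $V$ and a samplable distribution over $g$-tuples from $V$, with each coordinate uniform. With high probability, the following hold. If the formula is satisfiable, some half of $V$ contains the random tuple with probability at least $1.5\cdot2^{-g}$. Otherwise, every half contains it with probability at most $2^{-g}+2^{-20g}$.*

**Theorem 19** *Let agents follow a Mallows model with $\phi=1/2$, and let each answer one pair drawn from a known distribution. Suppose that for every $\varepsilon>0$, some $\mathrm{poly}(m)$-time learner outputs, with probability at least $2/3$, a Mallows model $(\hat\sigma,\hat\phi)$ whose pair probabilities have mean squared error at most $\varepsilon$ under that distribution. Then, for every $\delta>0$, SAT has a randomized algorithm with running time $2^{O(z^\delta)}$.*

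**Proof** Apply Theorem 18. Put $\nu=|V|$, which we may assume is large, and $\eta=2^{-g}/(20g)$. In the unsatisfiable case, uniformity of the coordinates implies that any set of at most $(\frac12+\eta)\nu$ vertices contains the tuple with probability at most $1.1\cdot2^{-g}$.

Sample $k$ tuples, where $k$ is a large constant multiple of $\nu$ and $k_1=1.4\cdot2^{-g}k$ is an integer. By Hoeffding's inequality and a union bound, with high probability all $2^\nu$ containment probabilities are preserved to within $0.1\cdot2^{-g}$. Call a vertex set *dense* if it has at most $(\frac12+\eta)\nu$ members and contains more than $\frac67k_1$ sampled tuples. An unsatisfiable formula yields no dense set. A satisfiable one yields a half $V_0$ containing at least $k_1$ tuples. It suffices to find a dense set in this case.

*Construction.* A *tile* is a group of alternatives with prescribed relative positions. We use four kinds:

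- one single alternative for each vertex;
- one pair of consecutive alternatives for each sampled tuple;
- $\nu$ *narrow frames*, each made of two runs of five consecutive alternatives separated by a hole of width one;
- $k$ *wide frames*, defined likewise with a hole of width two.

Lay out four groups of frames in order: $\nu/2$ narrow, $k_1$ wide, $\nu/2$ narrow, and $k-k_1$ wide. Separate consecutive groups by $\lceil\sqrt\nu\rceil$ spare alternatives. Fill the holes of the first group with $V_0$, and those of the second with $k_1$ tuples contained in $V_0$. The remaining vertices and tuples fill the third and fourth groups. This defines $\sigma$, with $m=\Theta(\nu)$.

The design picks one of three lists uniformly, and then a uniform pair from that list:

1. two alternatives of the same tile;
2. the first alternatives of a frame in group two and a frame in group three;
3. a vertex, and the first alternative of a tuple containing it.

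In list 1 the orders and distances are known. In lists 2 and 3 the order is known and the distance is at least $\sqrt\nu$, so by Equation 1 the answer is deterministic up to probability $e^{-\Omega(\sqrt\nu)}$. We can therefore simulate polynomially many agents without knowing $V_0$. Run the learner, and suppose it succeeds.

*Most tiles keep their shape.* Let $\xi$ be a small absolute constant. Call a pair *bad* if its fitted and true probabilities differ by more than $\xi$. At most a fraction $3\varepsilon/\xi^2$ of each list is bad. Below, "few" means $O(\sqrt\varepsilon\,\nu+\sqrt\nu)$, with constants depending only on $g$. Call a tile *intact* if it has no bad pair. All but few tiles are intact.

Take a run of five in an intact frame. Its consecutive pairs have true inversion probability $1/3$, and $1/3<G(1)=(e-1)^{-2}<1/2$. For small $\xi$, they are therefore correctly ordered in $\hat\sigma$, at some distances $d_1,\dots,d_4$, and $\hat\lambda=-\ln\hat\phi$ is positive. Equation 1 gives $\hat\lambda(d_j+\frac12)>1$ for each $j$.

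If every $d_j\ge2$, then $\hat\lambda d_j>4/5$. The two ends of the run would have fitted inversion probability at most $G(3.2)$. Their true inversion probability is at least $G(4.5\ln2)>G(3.2)$, a contradiction for small $\xi$. So some $d_j=1$, and $\hat\phi/(1+\hat\phi)$ is within $\xi$ of $1/3$. The probability $p_d$ is continuous in $\phi$ and strictly decreasing in $d$, and tiles have bounded length. Hence, for small $\xi$, every intact tile has exactly its prescribed shape in $\hat\sigma$.

*A prefix is dense.* If a run of an intact tile meets the hole of an intact frame, it lies entirely in that hole. Few alternatives are spare or belong to damaged tiles. So all but few narrow frames hold a vertex. This uses all but few vertices, so all but few wide frames hold a tuple.

Any pair in list 2 or 3 that $\hat\sigma$ reverses is bad. Let $x$ be the position in $\hat\sigma$ of the $\lceil\sqrt\varepsilon\,\nu\rceil$-th earliest first alternative of a group-three frame. Each group-two frame starting after $x$ creates at least $\sqrt\varepsilon\,\nu$ bad pairs, so there are few such frames.

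Consider the first $x+12$ positions. They miss all but few of the vertices held in group three, so they contain at most $\nu/2$ vertices, plus few. They contain all but few of $k_1$ tuples held in group two. By list 3, all but few of these tuples are preceded by all their vertices. For a sufficiently small constant $\varepsilon$, the vertices in this prefix form a dense set. Checking every prefix of $\hat\sigma$ decides the formula in time $\mathrm{poly}(\nu)$. ■

By Pinsker's inequality, the same conclusion holds for a learner that outputs a Mallows model whose expected log-likelihood is within $\varepsilon$ per comparison of the truth.

## 7. Conclusion and Future Work

A single Mallows model can be learned for prediction, to any fixed accuracy per comparison, from the log of any adaptive pairwise policy. This takes polynomial time and $O(m\log m)$ comparisons at every dispersion. Reaching the same accuracy with a fitted Mallows model is intractable under the assumption of Section 6.

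Several restrictions remain. Our guarantees are averaged over questions, and the exponent of the running time grows with $1/\varepsilon$. We do not know whether a fully polynomial scheme exists. For mixtures, we do not cover the combination of short sessions and dispersions tending to one. Evidence that is not produced by pairwise questions, such as a choice from a large set, is covered only by Theorems 10 and 12, whose accuracy requires dispersion near one. Finally, we have run no experiments. It would be useful to compare LOGISTIC with Monte Carlo EM on data sets whose fitted dispersions are close to one.
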